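# Secant Regression and the Limits of Distributed Quasi-Newton Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed quasi-Newton (DQN) learning, each of $M$ workers fits a model to $n$ observations and keeps the inverse Hessian matrix produced by its solver. We ask what these matrices contribute. The local estimators and local gradients already give the central computer $M$ secant pairs. We show that one regression across workers turns these pairs into an estimator with the $K$-stage DQN rate, using $K+1$ uploads instead of $2K+1$ and no local matrices. We then determine the limit of all methods of this type for general M-estimation. Suppose that the workers report their minimizers, their first $J$ derivatives there, and their gradients at $K$ adaptively chosen common points. For fixed dimension $p\ge K$ and polynomially many workers, the pooled estimator can be matched if and only if $nM=o(n^{2\lceil J/2\rceil(K+1)})$. Thus even complete local Hessian matrices leave the exponent unchanged, whereas third derivatives double it. The lower bound rests on showing that a smooth perturbation of a Gaussian sample mean is, to any prescribed polynomial accuracy in total variation, another sample mean.

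## 1. INTRODUCTION

Consider a sample of size $N=nM$ that is split over $M$ workers, all connected to a central computer. The benchmark is the global estimator, which minimizes the pooled empirical loss. Its cheapest substitute is the average of the local minimizers. This one-shot estimator has bias of order $1/n$, so it is generally efficient only if $N/n^2\to0$ (Zhang et al., 2013; Rosenblatt and Nadler, 2016). Weighting by the local Hessian matrices leads to the same type of restriction (Lin and Xi, 2011; Zhu et al., 2021).

Further communication relaxes the restriction. Hessian matrices at a common point permit a Newton step (Huang and Huo, 2019), but they must be transmitted or learned from compressed messages (Safaryan et al., 2022). Many methods therefore leave all curvature information on the workers. In fixed dimension, the method of Jordan et al. (2019) reduces the error by a factor of order $n^{-1/2}$ per upload. Averaging local Newton-type steps gives the factor $n^{-1}$, but it takes two uploads (Shamir et al., 2014; Wang et al., 2018; Fan et al., 2023).

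Wu et al. (2023) obtained the latter rate without matrix inversion. Their DQN method reuses the matrix left by each worker's quasi-Newton solver, under the assumption that it converges to the local inverse Hessian. The $K$-stage estimator needs $2K+1$ uploads, and in fixed dimension it is efficient if $N/n^{2K+2}\to0$. It is natural to ask whether the local matrices tell the central computer anything that it did not already know, and whether a better use of the same messages could weaken this condition.

We answer both questions. First, the matrices can be replaced by a regression of the local estimators on the local gradients, which gains the factor $n^{-1}$ at every upload. With $R$ uploads, the methods above that keep curvature local are guaranteed to be efficient for $N=o(n^{R+1})$, and ours for $N=o(n^{2R})$. Second, for general M-estimation with $K\le p$, the condition $N/n^{2K+2}\to0$ is necessary, even if the workers send their entire matrices. Third, we find the exact condition when derivatives of any order are sent. In a correctly specified likelihood model, by contrast, the same messages allow $N=o(n^{2^{K+1}})$.

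Several ingredients have precedents. Least-squares secant equations are familiar in optimization (Fang and Saad, 2009) and in resampling (Zeng and Lin, 2008). Arnold and Wang (2017) formed secant pairs across workers to accelerate stochastic gradient descent, without a statistical analysis. Zhang (2026) studied one-round estimators based on cubic local approximations. Existing lower bounds concern numbers of bits (Duchi et al., 2014), adversarially chosen local functions (Arjevani and Shamir, 2015), or the second-order information lost in combining local maximum likelihood estimators (Liu and Ihler, 2014). Our bound concerns exact real messages, independent and identically distributed data, and a known polynomial loss.

Section 2 develops the estimator and the theory. Section 3 gives two analytical examples, and Section 4 discusses the scope of the results. The proofs are collected in the Appendix.

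## 2. METHODOLOGY

### *2.1. Models and Protocols*

Let $\ell(Z;\theta)$ be a loss with $\theta\in\Theta\subset\mathbb R^p$. Write $\mathcal L_m$ for its average over the $n$ observations of worker $m$, and set $\mathcal L=M^{-1}\sum_m\mathcal L_m$ and $\mathcal R=E\mathcal L$. Their minimizers over $\Theta$ are $\hat\theta_m$, $\hat\theta_{\rm ge}$ and $\theta_0$. Dots and $\nabla^j$ denote derivatives in $\theta$. Put $\Omega=\ddot{\mathcal R}(\theta_0)$ and $V=\operatorname{cov}\{\dot\ell(Z;\theta_0)\}$. We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_q$ for the $L^q$ norm. A bar denotes an average over workers, and
$$S(a,b)=M^{-1}\sum_{m=1}^M(a_m-\bar a)(b_m-\bar b)^\top .$$

A **$(J,K)$-protocol** is any procedure of the following form. Each worker first uploads $\hat\theta_m$ and $\nabla^j\mathcal L_m(\hat\theta_m)$ for $1\le j\le J$. Then, for $k=1,\dots,K$, the central computer broadcasts a point $\vartheta_k\in\Theta$ and receives all $M$ gradients $\dot{\mathcal L}_m(\vartheta_k)$. Finally, it outputs $\tilde\theta$. The points and the output may be arbitrary measurable, randomized functions of the earlier messages. The central computer knows the loss but holds no data.

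Since the gradient vanishes at an interior minimizer, $J=1$ amounts to sending $\hat\theta_m$ alone. The analysis of Wu et al. (2023) identifies the local matrix with $\{\ddot{\mathcal L}_m(\hat\theta_m)\}^{-1}$. With this identification, DQN($K$) is a $(2,K)$-protocol under either SR1 or BFGS updating. Hessian-weighted averaging is a $(2,0)$-protocol.

### *2.2. Distributed Secant Regression Estimator*

Let $\hat\theta^{(0)}$ be the one-shot estimator and let $g_m=\dot{\mathcal L}_m(\hat\theta^{(0)})$. Because $\dot{\mathcal L}_m(\hat\theta_m)=0$, the vectors $\hat\theta^{(0)}-\hat\theta_m$ and $g_m$ form a secant pair for $\mathcal L_m$. After the first two steps of DQN, the central computer holds $M$ such pairs. This suggests the following $(1,K)$-protocol.

**Step 1.** Collect the $\hat\theta_m$ and broadcast their average $\hat\theta^{(0)}$.

**Step 2.** Collect the $g_m$ and fit the secant equations by least squares with an intercept. The slope is
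$$\hat H=-S(\hat\theta,g)\,S(g,g)^{-1}. \tag{2.1}$$

**Step 3.** For $k=0,\dots,K-1$, compute
$$\hat\theta^{(k+1)}=\hat\theta^{(k)}-\hat H\dot{\mathcal L}(\hat\theta^{(k)}). \tag{2.2}$$
Each update after the first requires one more upload of gradients.

We call $\hat\theta^{(K)}$ the distributed secant regression estimator, or DSR($K$). Iterates are projected onto $\Theta$, and the inverse of a singular matrix is read as zero. The workers may use any solver. Every message has $p$ entries, and (2.1) costs the central computer $O(Mp^2)$ operations, once.

### *2.3. Theoretical Properties*

The model, $p$ and $M$ may vary with $n$, but $K$ and the constants below do not. All stochastic orders are therefore uniform over models sharing these constants.

- **(C1)** (Sampling) The observations are independent and identically distributed. The set $\Theta$ is a closed ball of bounded radius, and $\theta_0$ is bounded away from its boundary.
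- **(C2)** (Curvature) For some $\tau>0$, we have $\ddot{\mathcal R}\succeq\tau I$ on $\Theta$ and $V\succeq\tau I$.
- **(C3)** (Smoothness) The loss has four continuous derivatives, whose suprema over $\Theta$ have finite moments. For all $q$, $1\le j\le4$, $\theta\in\Theta$ and unit vectors $u_i$, we have $\|\nabla^j\ell(Z;\theta)[u_1,\dots,u_j]\|_q\le C_q$.
- **(C4)** (Concentration) Let $\Delta_m=\max_{1\le j\le3}\sup_\Theta\|\nabla^j(\mathcal L_m-\mathcal R)\|$. For some $\nu\ge p$ and all $q$, we have $\|\Delta_m\|_q\le C_q\sqrt{\nu/n}$.
- **(C5)** (Dimensionality) $\nu^2/(p\sqrt n)\to0$.

When $\nu=p$, (C5) reads $p^2/n\to0$. Section 3 verifies the conditions for logistic regression. We assume neither the information identity $V=\Omega$ nor the convergence of any quasi-Newton matrix.

**Theorem 1.** *Suppose that (C1)–(C5) hold. If $M\ge\sqrt n$, then $\|\hat H-\Omega^{-1}\|=O_p(\nu/n+\nu\sqrt{p/N})$ and*
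$$\|\hat\theta^{(K)}-\hat\theta_{\rm ge}\|=O_p\{(\nu/n)^{K+1}\}+o_p(\sqrt{p/N}).$$
*If $M<\sqrt n$, then already $\|\hat\theta^{(0)}-\hat\theta_{\rm ge}\|=o_p(\sqrt{p/N})$.*

Appendix A.1 contains the proof. Whenever the one-shot estimator needs correction, there are thus enough workers to run the regression. For fixed $p$ and bounded $\nu$, DSR($K$) is efficient if $N/n^{2K+2}\to0$. Each secant pair has relative error of order $n^{-1/2}$, but the correlation of this error with the regressor contributes only $O(n^{-1})$ to the slope.

### *2.4. A Lower Bound for All Protocols*

For the rest of Section 2 we use the following condition.

- **(C6)** (Fixed Dimension) The dimension $p$ is fixed. The loss has $J+3$ continuous derivatives, whose suprema over $\Theta$ have bounded moments of every order.

Under (C6), Rosenthal's inequality and the Sobolev embedding $W^{1,q}(\Theta)\subset C(\Theta)$ for $q>p$ give
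$$\big\|\sup_\Theta\|\nabla^j(\mathcal L_m-\mathcal R)\|\big\|_q\le C_qn^{-1/2},\qquad 1\le j\le J+2. \tag{2.3}$$
Hence (C3)–(C5) hold with $\nu=p$.

**Theorem 2.** *Fix $p,J\ge1$, $0\le K\le p$ and $\kappa\ge1$, and put $h=\lceil J/2\rceil$. There are a loss, polynomial and strongly convex in $\theta$ on the unit ball, and a class $\mathcal P$ of distributions satisfying (C1), (C2) and (C6) with common constants, for which the following holds. For each $\alpha>0$ there is $c>0$ such that, for all large $n$, all $M\le n^\kappa$ and every $(J,K)$-protocol,*
$$\sup_{P\in\mathcal P}P\big\{\|\tilde\theta-\theta_0\|\ge c\,n^{-h(K+1)}\big\}\ge1-\alpha .$$
*If also $M\ge\sqrt n$, the same bound holds with $\hat\theta_{\rm ge}$ in place of $\theta_0$.*

The proof is in Appendix A.2. Taking $J=2$ shows that no alternative updating formula, step size or choice of query points improves the worst-case DQN rate. Taking also $K=0$ shows that no combination of local estimates and observed information matrices is uniformly efficient unless $M=o(n)$.

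The difficulty is that $M$ can be any power of $n$, so the central computer learns the distribution of the messages very precisely. We perturb each local loss in a way that leaves its minimizer, and its first $J$ derivatives there, unchanged. The perturbation depends on the whole local sample, so the perturbed loss is not a sample average. Lemma 3 shows that it is nevertheless statistically indistinguishable from one.

### *2.5. Higher-Order Local Summaries*

Secant regression also attains the bound for larger $J$. It suffices to treat odd $J\ge3$, because the highest derivative can be discarded when $J$ is even. Let $T_m$ be the Taylor polynomial of degree $J$ of $\mathcal L_m$ at $\hat\theta_m$, without its constant term. Let $\tilde\theta^{(0)}$ minimize $\bar T$ over the points of $\Theta$ within distance $n^{-1/4}$ of $\hat\theta^{(0)}$. The first gradient upload reveals the residuals $G_m=(\dot{\mathcal L}_m-\dot T_m)(\tilde\theta^{(0)})$. Set
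$$\hat B=\nabla^2\bar T(\tilde\theta^{(0)})-S(G,\hat\theta)\,S(\hat\theta,\hat\theta)^{-1}, \tag{2.4}$$
and run (2.2) from $\tilde\theta^{(0)}$ with $\hat B^{-1}$ in place of $\hat H$. For $J\le2$ we use DSR($K$). For $M<\sqrt n$ we return the one-shot estimator.

**Theorem 3.** *Under (C1), (C2) and (C6), this $(J,K)$-protocol satisfies*
$$\|\tilde\theta-\hat\theta_{\rm ge}\|=O_p(n^{-\lceil J/2\rceil(K+1)})+o_p(N^{-1/2}).$$

**Corollary 1.** *In the setting of Theorem 2, a $(J,K)$-protocol with $\|\tilde\theta-\hat\theta_{\rm ge}\|=o_p(N^{-1/2})$ uniformly over $\mathcal P$ exists if and only if*
$$N/n^{2\lceil J/2\rceil(K+1)}\to0 .$$

Both results are proved in Appendix A.3. A derivative of even order never improves the exponent. The reason is Stein's identity: to the required accuracy, its contribution to the pooled Hessian can be read from a regression slope across workers.

The class $\mathcal P$ does not impose $V=\Omega$. Wu et al. (2023) write this identity into their conditions, although their algorithm does not exploit it. When it is known to hold, the outer-product idea of Berndt et al. (1974) gives a much faster rate from the same messages.

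**Proposition 1.** *Suppose that (C1), (C2) and (C6) hold with $J=1$, that $V=\Omega$, and that $M\ge\sqrt n$. In each update (2.2), replace $\hat H$ by $\{nS(g,g)\}^{-1}$, where now $g_m=\dot{\mathcal L}_m(\hat\theta^{(k)})$. Then $\|\hat\theta^{(K)}-\hat\theta_{\rm ge}\|=O_p(n^{-2^K})+o_p(N^{-1/2})$.*

See Appendix A.4 for the proof. For $2\le K\le p$, the DQN exponent is therefore optimal when misspecification is allowed and suboptimal when it is excluded.

## 3. ANALYTICAL EXAMPLES

**Example 1** (Logistic Regression). Consider a logistic model under (C1), with centered Gaussian covariates whose covariance eigenvalues are bounded away from zero and infinity. Each directional derivative of the loss is a bounded factor times $\prod_iX^\top u_i$, which gives (C3). For suitable constants, the event $\{|X^\top\theta|\le C,\ |X^\top u|\ge c\}$ has probability at least $1/2$, which gives (C2).

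For $j\le3$, the variable $\nabla^j\ell[u^j]$ has bounded $\psi_{2/3}$ Orlicz norm. Its centered sample mean therefore exceeds $C(\sqrt{t/n}+t^{3/2}/n)$ in absolute value with probability at most $2e^{-t}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). An $n^{-2}$-net of the pairs $(\theta,u)$ has $e^{O(p\log n)}$ points, and its discretization error is $O(p^2/n^2)$ in every $L^q$. A union bound gives (C4) and (C5) with $\nu=p\log n$, provided that $p\log^2n=o(\sqrt n)$.

**Example 2** (Gamma Rate). Let $\ell(Z;\theta)=\theta Z-\log\theta$ on $(0,\infty)$, where $Z$ is gamma with mean one and shape $\beta$. Then $\theta_0=1$, and $\hat\theta_m$ is the reciprocal of the local mean. Fix $k=n\beta>2$ and let $M\to\infty$. Both $\hat\theta^{(0)}$ and $\hat H$ tend to $k/(k-1)$, and $\dot{\mathcal L}(\hat\theta^{(0)})\to1/k$. The average local inverse Hessian tends to $k^2/\{(k-1)(k-2)\}$. The limiting errors are as follows.

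| Estimator | Uploads | Limiting error |
|---|---|---|
| One-shot | 1 | $1/(k-1)$ |
| DQN(1) | 3 | $-2/\{(k-1)(k-2)\}$ |
| DSR(1) | 2 | $0$ |

The exact cancellation is special to this model.

## 4. CONCLUDING REMARKS

When workers are numerous, the variation among their estimators and gradients supplies as much curvature information, in terms of rates, as their local Hessian matrices. This conclusion has two limits. First, secant regression needs $M$ to be much larger than $p$. It does not replace DQN when $M<p$, which is the setting of the experiments of Wu et al. (2023), and we have not studied its finite sample performance. Second, Theorem 2 concerns the messages defined in Section 2.1. It does not cover raw data at the central computer, resampled local estimators, worker-specific query points, or further local Hessian calculations and minimizations. The optimal exponent for $K>p$ and the optimal dependence on a diverging $p$ remain open.

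## APPENDIX

## Appendix A: Proofs of the Main Results

Throughout, $\delta=\sqrt{\nu/n}$. By (C5), $p\le\nu=o(\sqrt n)$, so $\delta^2=o(n^{-1/2})$.

### *A.1: Proof of Theorem 1*

We first analyze a general update and then bound the error of $\hat H$.

**Part 1.** The first three derivatives of $\mathcal L-\mathcal R$ are bounded by $\bar\Delta=O_p(\delta)$. Apply Lemma 1 to $\mathcal L$ and to every $\mathcal L_m$. The linear terms cancel, so
$$\|\hat\theta^{(0)}-\hat\theta_{\rm ge}\|=O_p(\delta^2). \tag{A.1}$$
If $M<\sqrt n$, then $\delta^4N/p\le\nu^2/(p\sqrt n)\to0$. This proves the last assertion of the theorem.

With probability tending to one, $\mathcal L$ is $\tau/2$-strongly convex, has a bounded third derivative, and satisfies $\dot{\mathcal L}(\hat\theta_{\rm ge})=0$. In that case $\|\hat\theta_{\rm ge}-\theta_0\|\le2\|\dot{\mathcal L}(\theta_0)\|/\tau=O_p(\sqrt{p/N})$. The second moment of the Frobenius norm gives $\|\ddot{\mathcal L}(\theta_0)-\Omega\|=O_p(p/\sqrt N)$.

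Now $\dot{\mathcal L}(\theta)=A(\theta-\hat\theta_{\rm ge})$, where $A$ averages $\ddot{\mathcal L}$ over the segment joining the two points. Projection onto $\Theta$ cannot increase the distance to $\hat\theta_{\rm ge}$. Hence, for an update with any matrix $H$, the distances $\varepsilon_k$ of the iterates from $\hat\theta_{\rm ge}$ obey
$$\varepsilon_{k+1}\le O_p(1)\big(\|H-\Omega^{-1}\|+p/\sqrt N+\varepsilon_k\big)\varepsilon_k. \tag{A.2}$$

**Part 2.** Let $M\ge\sqrt n$, so that $M/p\to\infty$. Define
$$\theta_*=E\hat\theta_m,\qquad \xi_m=(\dot{\mathcal L}_m-\dot{\mathcal R})(\theta_*),\qquad r_m=\hat\theta_m-\theta_*+\Omega^{-1}\xi_m .$$
The pairs $(\xi_m,r_m)$ are independent, identically distributed and centered. Write $g_m=\dot{\mathcal R}(\hat\theta^{(0)})+\xi_m+\eta_m$. Then $\|\eta_m\|\le\Delta_m\|\hat\theta^{(0)}-\theta_*\|$, and $\|\hat\theta^{(0)}-\theta_*\|=O_p(\delta/\sqrt M)$. Therefore
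$$\Big(M^{-1}\sum_m\|\eta_m\|^2\Big)^{1/2}=O_p(\delta^2/\sqrt M)=o_p(n^{-1/2}). \tag{A.3}$$

*Step 1.* We use Theorem 1.1 of Oliveira (2016). Let $X_1,\dots,X_M\in\mathbb R^p$ be independent copies of $X$, with $EXX^\top=\Sigma$ and $E(v^\top X)^4\le C(v^\top\Sigma v)^2$ for all $v$. Then, with probability at least $1-\alpha$,
$$M^{-1}\sum_mX_mX_m^\top\succeq\Big[1-C'\sqrt{\{p+\log(2/\alpha)\}/M}\Big]\Sigma .$$
By (C2), (C3) and Lemma 2, this applies to $\sqrt n\,\xi_m$ with $\Sigma\succeq\tau I/2$. Also, $n\|\bar\xi\|^2=O_p(p/M)$. Together with (A.3), this gives $\|S(g,g)^{-1}\|=O_p(n)$.

*Step 2.* By (2.1),
$$\Omega^{-1}-\hat H=\{S(r,\xi)+S(r,\eta)\}S(g,g)^{-1}+\Omega^{-1}S(\eta,g)S(g,g)^{-1}.$$
Lemma 2 and a second moment bound in Frobenius norm yield
$$n\|S(r,\xi)\|=O_p\big(\delta^2+n\delta^2\sqrt{p/N}\big)=O_p\big(\delta^2+\nu\sqrt{p/N}\big).$$
By (A.3), $n\|S(r,\eta)\|=O_p(n\delta^4/\sqrt M)=O_p(\nu/\sqrt N)$. Finally,
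$$\|S(\eta,g)S(g,g)^{-1}\|\le\|S(\eta,\eta)\|^{1/2}\|S(g,g)^{-1}\|^{1/2}=O_p(\nu/\sqrt N).$$
Thus $\|\hat H-\Omega^{-1}\|=O_p(\rho)$, where $\rho=\delta^2+\nu\sqrt{p/N}\to0$.

By (A.1) and (A.2), $\varepsilon_K=O_p(\rho^K\delta^2)=O_p(\delta^{2K+2}+\nu\delta^2\sqrt{p/N})$. Since $\nu\delta^2\to0$, the theorem follows. ∎

### *A.2: Proof of Theorem 2*

A $(J,K)$-protocol is also a $(J+1,K)$-protocol, so we may assume that $J=2h$. We construct the models, reduce the protocol to a sequence of linear queries, and bound the progress made by each query.

**Part 1 (The models).** Identify the polynomials of degree at most $J+2$ on $\mathbb R^p$ with their coefficient vectors in $\mathbb R^D$. Let $\Theta$ be the unit ball, and define
$$\ell(z;\theta)=\|\theta\|^2/2+z(\theta),\qquad z\in\mathbb R^D .$$
The loss of a sample is then $\ell$ evaluated at the sample mean. Choose $b>0$ so that $\|\dot z\|\le1/8$ and $\|\ddot z\|\le1/8$ on $\Theta$ whenever $\|z\|\le2b$. For such $z$, the minimizer of $\ell(z;\cdot)$ has norm at most $1/8$ and is smooth in $z$. Multiplying it by a cutoff gives a smooth, compactly supported map $x(z)$ that equals the minimizer for $\|z\|\le b$. Moreover,
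$$x(z)=-\dot z(0)+O(\|z\|^2). \tag{A.4}$$

For $a,u\in\mathbb R^D$, define the polynomial $\Psi_a(u)\in\mathbb R^D$ by
$$\Psi_a(u)(\theta)=\sum_{j=0}^J\frac1{j!}\nabla^ja(\theta)\big[(x(u)-\theta)^j\big].$$
Differentiation in $\theta$ makes the sum telescope:
$$\nabla\Psi_a(u)(\theta)=\frac1{J!}\nabla^{J+1}a(\theta)\big[(x(u)-\theta)^J\big]. \tag{A.5}$$
In particular, the derivatives of orders $1,\dots,J$ vanish at $\theta=x(u)$.

Apply Lemma 3 with $s=\kappa+1$ to obtain $\sigma$, $\eta$ and the laws $P_a$. Decrease $\eta$ so that $\sup_u\|\Psi_a(u)\|\le b/2$ for $\|a\|\le\eta$. Let $\mathcal P$ consist of all laws on $\{\|z\|\le b\}$ with covariance at least $\sigma^2I/2$. For a unit vector $v$, the functional $z\mapsto v^\top\dot z(\theta_0)$ has norm at least one, so $V\succeq\sigma^2I/2$. The remaining parts of (C1), (C2) and (C6) are immediate.

**Part 2 (Reduction).** Let $U_1,\dots,U_M$ be independent $N(0,\sigma^2I/n)$ vectors, and put $W_m=U_m+\Psi_a(U_m)$. Under $P_a$, the joint law of the $M$ local means is within $O(Mn^{-s})=O(1/n)$ of that of $(W_m)$ in total variation. We may therefore take $\mathcal L_m=\ell(W_m;\cdot)$.

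With probability tending to one, all $\|U_m\|\le b/2$. On this event and for $\|a\|\le\eta$, (A.5) shows that $\hat\theta_m=x(U_m)$ and that the first upload does not depend on $a$. A later upload is
$$\vartheta_k+\dot U_m(\vartheta_k)+\nabla^{J+1}a(\vartheta_k)\big[(x(U_m)-\vartheta_k)^J\big]/J! .$$
We use these messages to define the run of the protocol for every $a\in\mathbb R^D$. Given the $U_m$ and its own randomization, the protocol learns about $a$ only through the linear *answers* $\nabla^{J+1}a(\vartheta_k)$.

Let $\pi$ be the law of $U_1$ if the target is $\theta_0$, and the empirical law of $U_1,\dots,U_M$ if the target is $\hat\theta_{\rm ge}$. In both cases the target is the minimizer $\theta(a)$ of $\ell(\mu_a;\cdot)$, where
$$\mu_a=\int\{u+\Psi_a(u)\}\,d\pi(u).$$
Here $\|\mu_a\|\le b$ for $\|a\|\le\eta$. By (A.4), the covariance of $x(u)$ under $\pi$ is at least $\sigma^2I/(2n)$ with probability tending to one; in the second case this uses $M\ge\sqrt n$. Fix the randomization, and fix values of the $U_m$ with these properties. By Jensen's inequality, for every unit vector $e$ and every $\theta\in\Theta$,
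$$cn^{-h}\le\omega_e(\theta):=\frac1{J!}\int\{e^\top(x(u)-\theta)\}^Jd\pi(u)\le C. \tag{A.6}$$

**Part 3 (Adaptive queries).** Draw $a\sim N(0,\varsigma^2I)$, with $\varsigma$ so small that $P(\|a\|>\eta)\le\alpha/3$. We use Gaussian conditioning, as in lower bounds for matrix-vector queries (Simchowitz et al., 2018). Given the first $k$ answers, the projection of $a$ onto the common kernel of the first $k$ queries is still centered and isotropic Gaussian, with variance $\varsigma^2$. This follows by induction, because each query is determined by the earlier answers.

*Step 1.* Suppose that the first $k$ answers determine a number $y$, unit vectors $w,e$ with $w^\top e\ge2^{-1/2}$, and an affine function $\lambda(\theta)=e^\top\theta+\beta$ with $|\beta|\le2$ that vanishes at $\vartheta_1,\dots,\vartheta_k$. We claim that, for all $\gamma>0$,
$$P\big\{\|a\|\le\eta,\ |w^\top\theta(a)-y|<\gamma n^{-h}|\lambda(\theta(a))|\big\}\le C\gamma. \tag{A.7}$$

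Let $a'=\lambda^{J+2}/(J+2)!$. Its norm is bounded above and away from zero. Since $\nabla^{J+1}a'=\lambda\,e^{\otimes(J+1)}$, it lies in the kernel of the first $k$ queries. Write $a=a^\perp+ta'$ with $a^\perp\perp a'$. Given the answers and $a^\perp$, the variable $t$ has a bounded density, and $\|a\|\le\eta$ confines it to an interval $\mathcal I$ of bounded length.

Put $\theta_t=\theta(a^\perp+ta')$ for $t\in\mathcal I$. Differentiating the first-order condition and using (A.5) gives
$$\frac{d\theta_t}{dt}=-\lambda(\theta_t)\,\omega_e(\theta_t)\,B_t^{-1}e,$$
where $B_t$ is the Hessian at $\theta_t$. As $\|B_t-I\|\le1/8$, we have $w^\top B_t^{-1}e\ge2^{-1/2}-1/7>1/2$.

Thus $\lambda(\theta_t)$ solves a scalar linear differential equation with a bounded coefficient. If it vanishes identically, the event in (A.7) is empty. Otherwise it keeps its sign and varies by at most a constant factor on $\mathcal I$. By (A.6), $w^\top\theta_t$ is then monotone, with speed at least $cn^{-h}\max_{\mathcal I}|\lambda(\theta_t)|$. The values of $t$ in the event therefore have total length at most $C\gamma$, which proves (A.7).

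*Step 2.* Write $\vartheta_{K+1}=\tilde\theta$. Choose nested affine subspaces $F_1\subset\dots\subset F_K$ such that $F_k$ has dimension $k-1$, contains $\vartheta_1,\dots,\vartheta_k$, and is determined by the first $k-1$ answers. Put
$$\rho_0=1,\qquad\rho_k=\operatorname{dist}(\theta(a),F_k)\quad(1\le k\le K),\qquad\rho_{K+1}=\|\theta(a)-\tilde\theta\|.$$
We show that, for $0\le k\le K$,
$$P\big\{\|a\|\le\eta,\ \rho_{k+1}<\gamma n^{-h}\rho_k\big\}\le C\gamma. \tag{A.8}$$
For $k=0$, use (A.7) with any $w=e$, with $\beta=2$ and with $y=w^\top\vartheta_1$.

For $k\ge1$, choose a unit vector $w$ normal to $F_{\min(k+1,K)}$. This is possible because $K\le p$. With $y=w^\top\vartheta_{k+1}$, we have $\rho_{k+1}\ge|w^\top\theta(a)-y|$. Complete $w$ to an orthonormal basis $w,v_2,\dots,v_l$ of the normal space of $F_k$. Set $e_1=w$, $e_i=(w+v_i)/\sqrt2$ for $i\ge2$, and $\lambda_i(\theta)=e_i^\top(\theta-\vartheta_1)$. Each $\lambda_i$ vanishes on $F_k$, and $\rho_k\le3\sqrt p\max_i|\lambda_i(\theta(a))|$. Summing (A.7) over $i$ proves (A.8).

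Now take $\gamma$ small. By (A.8), with probability at least $1-2\alpha/3$ we have both $\|a\|\le\eta$ and $\rho_{K+1}\ge(\gamma n^{-h})^{K+1}$. Average over the $U_m$ and the randomization. For some fixed $a$ with $\|a\|\le\eta$, this error bound then holds with probability at least $1-2\alpha/3-o(1)$. Part 2 transfers the bound to $P_a\in\mathcal P$. ∎

### *A.3: Proofs of Theorem 3 and Corollary 1*

By Theorem 1, we may assume that $M\ge\sqrt n$ and $J=2h-1\ge3$. Regard $G_m=\dot{\mathcal L}_m-\dot T_m$ as a function of $\theta$, and put $d_m=\theta_0-\hat\theta_m$.

**Part 1 (Expansions).** Let $\zeta_m$ collect the tensors $\sqrt n\,\nabla^j(\mathcal L_m-\mathcal R)(\theta_0)$ for $1\le j\le J+1$. Let $x_m=\sqrt n\,\Omega^{-1}\dot{\mathcal L}_m(\theta_0)$, which is linear in $\zeta_m$. For a homogeneous polynomial $Q$ of degree $k$, write $Y_m\simeq Q(x_m)$ if
$$Y_m=Q(x_m)+n^{-1/2}Q'(\zeta_m)+O(n^{-1})\quad\text{in every }L^q,$$
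where $Q'$ is homogeneous of degree $k+1$ with bounded coefficients. This relation is preserved by products.

Expanding $\dot{\mathcal L}_m(\hat\theta_m)=0$ to second order gives $\sqrt n\,d_m\simeq x_m$. Here we use Lemma 1 and (2.3), which also show that a boundary minimizer has probability smaller than any power of $1/n$. Taylor's formula reads
$$G_m(\theta_0)=\int_0^1\frac{t^{J-1}}{(J-1)!}\nabla^{J+1}\mathcal L_m(\theta_0-td_m)[d_m^J]\,dt,$$
and there is an analogous formula for $\dot G_m$. By (2.3), the tensor in the integrand equals $\nabla^{J+1}\mathcal R(\theta_0)$, plus $n^{-1/2}$ times a linear function of $\zeta_m$, plus $O(n^{-1})$ in every $L^q$. With $f(x)=\nabla^{J+1}\mathcal R(\theta_0)[x^J]/J!$, we obtain
$$n^{J/2}G_m(\theta_0)\simeq f(x_m),\qquad n^{(J-1)/2}\dot G_m(\theta_0)\simeq\dot f(x_m).$$

The odd moments of the normalized sum $\zeta_m$ are $O(n^{-1/2})$, and its even moments are within $O(n^{-1})$ of the Gaussian ones. Let $X\sim N(0,\Gamma)$, where $\Gamma=\Omega^{-1}V\Omega^{-1}$. Then $Y_m\simeq Q(x_m)$ implies
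$$\bar Y=\begin{cases}O_p(n^{-1/2}+M^{-1/2}),&k\text{ odd},\\ EQ(X)+O_p(n^{-1}+M^{-1/2}),&k\text{ even}.\end{cases}\tag{A.9}$$

We must also move the point of evaluation. For $i\le2$,
$$\|\nabla^iG_m(\theta)\|\le\sup_\Theta\|\nabla^{J+1}\mathcal L_m\|\;\|\theta-\hat\theta_m\|^{J-i}. \tag{A.10}$$
Suppose that $\theta_0$ is replaced by a random point at distance $O_p(t)$, where $t=O(n^{-1/2})$. By (A.10), $G_m$ and $\dot G_m$ change by $O_p(t/n)$ and $O_p(t/\sqrt n)$, respectively, in root mean square over $m$.

**Part 2 (Rates).** With probability tending to one, the set defining $\tilde\theta^{(0)}$ contains $\hat\theta_{\rm ge}$, and by (A.10) $\bar T$ is $\tau/4$-strongly convex on it. Since $\nabla\bar T(\hat\theta_{\rm ge})=-\bar G(\hat\theta_{\rm ge})$, Part 1 gives
$$\varepsilon_0\le C\|\bar G(\hat\theta_{\rm ge})\|=O_p(n^{-h}+n^{-1}N^{-1/2}).$$
Hence $\|\tilde\theta^{(0)}-\theta_0\|=O_p(t)$, where $t=n^{-h}+N^{-1/2}$. By (2.4),
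$$\hat B-\ddot{\mathcal L}(\tilde\theta^{(0)})=S(G,d)S(d,d)^{-1}-M^{-1}\sum_m\dot G_m,$$
with $G_m$ and $\dot G_m$ evaluated at $\tilde\theta^{(0)}$. Evaluating them at $\theta_0$ instead changes the right side by $O_p(t/\sqrt n)$. By (A.9), its value at $\theta_0$ is
$$n^{-(J-1)/2}\big[E\{f(X)X^\top\}\Gamma^{-1}-E\dot f(X)+O_p(n^{-1}+M^{-1/2})\big].$$
The two expectations cancel by Gaussian integration by parts. Thus $\|\hat B-\Omega\|=O_p(t)$, and (A.2) gives
$$\varepsilon_K=O_p(t^K\varepsilon_0)=O_p(n^{-h(K+1)})+o_p(N^{-1/2}).$$

This proves Theorem 3 and the sufficiency in Corollary 1. If $N/n^{2h(K+1)}\not\to0$, then along a subsequence $M\ge\sqrt n$ and $n^{-h(K+1)}\ge cN^{-1/2}$. Necessity follows from the last assertion of Theorem 2. ∎

### *A.4: Proof of Proposition 1*

The map $\sqrt n(\dot{\mathcal L}_m-\dot{\mathcal R})$ is bounded by $\sqrt n\Delta_m$ and is Lipschitz with the same constant. Hence $nS(g,g)$ at $\hat\theta^{(k)}$ differs from its value at $\theta_0$ by $O_p(\varepsilon_k+N^{-1/2})$. The latter value is $V+O_p(M^{-1/2})$. Since $V=\Omega$, (A.2) yields $\varepsilon_{k+1}\le O_p(1)(\varepsilon_k+M^{-1/2})\varepsilon_k$. Starting from (A.1), induction gives $\varepsilon_k=O_p(n^{-2^k}+n^{-1}M^{-1/2})$. ∎

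## Appendix B: Auxiliary Lemmas

**Lemma 1.** *Assume (C1)–(C3). Let $\hat\theta$ minimize a $C^3$ function $F$ over $\Theta$, and let $\Delta=\max_{1\le j\le3}\sup_\Theta\|\nabla^j(F-\mathcal R)\|$. Then*
$$\|\hat\theta-\theta_0\|\le C\Delta,\qquad\|\hat\theta-\theta_0+\Omega^{-1}\dot F(\theta_0)\|\le C\Delta^2 .$$
*There is $c_0>0$ such that $\Delta\le c_0$ implies $\ddot F\succeq\tau I/2$ and $\dot F(\hat\theta)=0$.*

*Proof.* Optimality gives $\dot F(\hat\theta)^\top(\hat\theta-\theta_0)\le0$. Therefore
$$\tau\|\hat\theta-\theta_0\|^2\le\dot{\mathcal R}(\hat\theta)^\top(\hat\theta-\theta_0)\le\Delta\|\hat\theta-\theta_0\|.$$
For $\Delta\le c_0$ with $c_0$ small, $F$ is $\tau/2$-strongly convex and $\hat\theta$ is interior. The second bound then follows by expanding $\dot F(\hat\theta)=0$ about $\theta_0$. For $\Delta>c_0$, its left side is at most $C\Delta\le C\Delta^2/c_0$. ∎

**Lemma 2.** *Under (C1)–(C5), the quantities in Appendix A.1 satisfy $\|\theta_*-\theta_0\|\le C\delta^2$, $\|r_m\|_q\le C_q\delta^2$ and $n\|E(r_m\xi_m^\top)\|\le C\delta^2$.*

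*Proof.* The first two bounds follow from Lemma 1 and $\|\xi_m-\dot{\mathcal L}_m(\theta_0)\|\le\Delta_m\|\theta_*-\theta_0\|$.

For the third, label the local observations $Z_1,\dots,Z_n$. Put $\ell_1=\ell(Z_1;\cdot)-\mathcal R$ and $F=\mathcal L_m-\ell_1/n=E(\mathcal L_m\mid Z_2,\dots,Z_n)$. Let $\theta'$ minimize $F$, and define $\Delta$ as in Lemma 1. By Jensen's inequality, $\|\Delta\|_q\le C_q\delta$. Fix unit vectors $u,v$, and let $t=\hat\theta_m-\theta'$. By exchangeability and the independence of $\theta'$ and $Z_1$,
$$u^\top E(\hat\theta_m\xi_m^\top)v=E\{u^\top t\cdot v^\top\dot\ell_1(\theta_*)\}.$$

Since $\delta=o(n^{-1/4})$, the event $\{\max(\Delta,\Delta_m)>c_0\}$ has probability smaller than any power of $1/n$. By Hölder's inequality, its contribution to the expectations below is negligible. Outside this event, strong convexity gives $\|t\|\le C\|\dot\ell_1(\theta')\|/n$. With $A=\ddot F(\theta')$, we also have
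$$0=\dot\ell_1(\theta')/n+\{A+\ddot\ell_1(\theta')/n\}t+O(\|t\|^2).$$
Let $w=A^{-1}u$ if $\Delta\le c_0$, and $w=0$ otherwise. Multiplying by $nw^\top$ gives
$$|nu^\top t+w^\top\dot\ell_1(\theta')|\le Cn^{-1}\big\{\|\ddot\ell_1(\theta')w\|\,\|\dot\ell_1(\theta')\|+\|\dot\ell_1(\theta')\|^2\big\}.$$
The pair $(w,\theta')$ is independent of $Z_1$. By (C3), both norms on the right are therefore $O(\sqrt p)$ in every $L^q$. With $\Lambda(\theta)=E\{\dot\ell_1(\theta)\dot\ell_1(\theta_*)^\top\}$, we conclude that
$$n\,u^\top E(\hat\theta_m\xi_m^\top)v=-E\{w^\top\Lambda(\theta')v\}+O(p/n).$$

By (C3), $\Lambda$ and $\ddot{\mathcal R}$ are bounded together with their first two derivatives. When $\Delta\le c_0$,
$$A=\ddot{\mathcal R}(\theta')+\{\ddot F(\theta_0)-\Omega\}+O(\Delta^2),\qquad\theta'-\theta_0=-\Omega^{-1}\dot F(\theta_0)+O(\Delta^2).$$
Thus $A^{-1}\Lambda(\theta')$ equals $\Omega^{-1}\Lambda(\theta_0)$, plus a bounded linear function of the centered pair $(\dot F(\theta_0),\ddot F(\theta_0)-\Omega)$, plus $O(\Delta^2)$. It follows that
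$$nE(\hat\theta_m\xi_m^\top)=-\Omega^{-1}\Lambda(\theta_0)+O(\delta^2).$$
Adding $n\Omega^{-1}E(\xi_m\xi_m^\top)=\Omega^{-1}\Lambda(\theta_*)=\Omega^{-1}\Lambda(\theta_0)+O(\delta^2)$ completes the proof. ∎

It is classical that the cumulants of a smooth function of means scale like those of a mean (James and Mayne, 1962; Bhattacharya and Ghosh, 1978). The next lemma uses this scaling to construct an actual sample mean.

**Lemma 3.** *Let $\Psi_a:\mathbb R^D\to\mathbb R^D$ be linear in $a\in\mathbb R^D$, and let each $\Psi_a$ be smooth and bounded together with each of its derivatives. Given $b,s>0$, there are $\sigma,\eta,C>0$ with the following property. For $n\ge1$ and $\|a\|\le\eta$, let $U\sim N(0,\sigma^2I/n)$ and $W=U+\Psi_a(U)$. Then there is a law $P_a$, depending on $n$ and supported in $\{\|z\|\le b\}$, with mean $EW$ and covariance at least $\sigma^2I/2$, such that the mean $\bar Z$ of $n$ independent draws satisfies*
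$$d_{\rm TV}(\bar Z,W)\le Cn^{-s}.$$

*Proof.* Fix an integer $k\ge4s+D+2$, and let $r=k^2$.

*Step 1 (Cumulants).* Write $\mathrm{cum}_j$ for the cumulant tensor of order $j$. For fixed $\sigma$, $j\le r$ and $\|a\|\le1$, we claim that
$$n^{j-1}\{\mathrm{cum}_j(W)-\mathrm{cum}_j(U)\}=O(\|a\|)\quad\text{uniformly in }n. \tag{B.1}$$
By multilinearity, the difference is a sum of joint cumulants with at least one entry $\Psi_a(U)$. Replacing $\Psi_a$ by its Taylor polynomial of degree $2r$ at zero costs $O(\|a\|n^{-r})$. A joint cumulant of $j$ monomials in $U$ with total degree $l$ is a constant times $n^{-l/2}$. By Wick's formula, it is a sum over the pairings of the $l$ factors that connect all $j$ monomials. It thus vanishes unless $l/2\ge j-1$, which proves (B.1).

*Step 2 (Construction).* Monomials are linearly independent on the unit ball. Hence there are smooth functions $\chi_\beta$ supported there with $\int z^{\beta'}\chi_\beta\,dz=1\{\beta=\beta'\}$ for all multi-indices $|\beta|,|\beta'|\le r$. Let $\varphi_R$ be the standard normal density times a smooth cutoff with values in $[0,1]$, equal to one for $\|z\|\le R/2$ and zero for $\|z\|\ge R$. Fix $R$ large. For every array $(m_\beta)$ with $m_0=1$ that is close enough to the standard normal moments,
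$$\varphi_R+\sum_{|\beta|\le r}\Big(m_\beta-\int z^\beta\varphi_R\,dz\Big)\chi_\beta$$
is a nonnegative smooth density with moments $(m_\beta)$.

Rescale by $\sigma=b/R$. By (B.1), for small $\eta$ we obtain a law $P_a$ with cumulants $n^{j-1}\mathrm{cum}_j(W)$ for $j\le r$. It has the required support, mean and covariance. Moreover,
$$X_1=\sqrt n(\bar Z-EW)\quad\text{and}\quad X_2=\sqrt n(W-EW)$$
have identical moments up to order $r$. Let $\phi_1$ and $\phi_2$ be their characteristic functions.

*Step 3 (Low frequencies).* Write $X_2=Y+\Xi$, where $Y=\sqrt n\{I+\Psi_a'(0)\}U\sim N(0,\Sigma)$ and $\Psi_a'$ is the Jacobian in $u$. Decrease $\eta$ so that $\|\Psi_a'\|\le1/2$ everywhere. Then $\|\Xi\|_q=O(n^{-1/2})$ for all $q$, and $\|Y\|+\|\Xi\|\le C(1+\sqrt n\|U\|)$. We claim that there are polynomials $Q_1,Q_2$ of degree at most $r$ such that
$$\phi_j(t)=e^{-t^\top\Sigma t/2}Q_j(t)+O(n^{-k/4}) \tag{B.2}$$
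uniformly over $t\in\mathbb C^D$ with $\|t\|\le n^{1/12}$ and $\|\operatorname{Im}t\|\le1$.

For $\phi_1$, expand the logarithm to degree $k+1$. The remainder is $O(n^{-k/2}\|t\|^{k+2})=O(n^{-k/4})$. Since $\operatorname{cov}(X_1)=\Sigma+O(n^{-1/2})$, the expansion is $-t^\top\Sigma t/2$ plus a polynomial of size $O(n^{-1/4})$. Keeping the first $k$ terms of the exponential series of this polynomial gives (B.2), with degree at most $(k-1)(k+1)$.

For $\phi_2=E(e^{it^\top Y}e^{it^\top\Xi})$, keep the first $k$ terms of the series for $e^{it^\top\Xi}$. The error is $O(n^{k/12-k/2})$. Next replace $\Xi$ by its Taylor polynomial of degree $k$ in $Y$, from which it differs by $O(n^{-k/2})$ in every $L^q$. Each $E(e^{it^\top Y}Y^\beta)$ equals $e^{-t^\top\Sigma t/2}$ times a polynomial of degree $|\beta|$. This gives (B.2) with the same bound on the degree.

The analytic function $e^{t^\top\Sigma t/2}(\phi_1-\phi_2)$ has no Taylor terms of degree at most $r$. By (B.2), it is within $O(n^{-k/4})$ of $Q_1-Q_2$ on the complex unit ball. Cauchy's estimates show that all coefficients of $Q_1-Q_2$ are $O(n^{-k/4})$. Consequently, $|\phi_1-\phi_2|=O(n^{-k/4})$ for real $\|t\|\le n^{1/12}$.

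*Step 4 (High frequencies).* The vector $X_2$ is the image of $\sqrt nU$ under a map whose Jacobian is within $1/2$ of the identity and whose higher derivatives are bounded uniformly in $n$. Each derivative of its density is therefore bounded in $L^1$. Hence $|\phi_2(t)|\le C_l\|t\|^{-l}$ for every $l$.

The densities in Step 2 lie in a compact set of densities within a finite-dimensional space of smooth, compactly supported functions. Their characteristic functions are thus bounded in modulus by $(1+c\|t\|^2)^{-1}$. This follows from the covariance bound near zero, from smoothness near infinity, and from compactness in between. For $n\ge l$, we get
$$|\phi_1(t)|\le(1+c\|t\|^2/n)^{-n}\le(1+c\|t\|^2/l)^{-l}.$$

By Fourier inversion, the densities of $X_1$ and $X_2$ differ uniformly by $O(n^{D/12-k/4})$. Both vectors have bounded moments of all orders, so their mass outside the ball of radius $n^{1/12}$ is $O(n^{-s})$. Integrating over that ball gives $d_{\rm TV}=O(n^{D/6-k/4}+n^{-s})=O(n^{-s})$. ∎
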